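# The smoothed complexity of the maximum rank correlation estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing Han's maximum rank correlation estimator exactly. The $n$ responses are distinct, the feature vectors are arbitrary points of the unit ball in $\mathbb R^d$, and every coordinate is perturbed by independent Gaussian noise with known standard deviation $\sigma\in[6/n,1]$. We give an algorithm which finds a global optimum with probability tending to one, and which with probability at least $1-\varepsilon$ takes time $n\,(d\log n/(\sigma\varepsilon))^{O(d)}$. This is polynomial if $d\log(\sigma^{-1}\log n)/\log n$ is bounded. If this ratio tends to infinity and $d\le\sqrt n$, we show that the randomized exponential time hypothesis rules out polynomial time. Under that hypothesis, the critical dimension for constant noise is thus of order $\log n/\log\log n$.

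**Keywords** Ranking · Maximum rank correlation · Smoothed analysis · Branch and bound · U-processes · Anti-concentration

## 1 Introduction

### 1.1 Ranking and the computation of the MRC estimator

In a ranking problem one observes $n$ objects. Each has a vector of features $X_i\in\mathbb R^d$ and a response $Y_i$, of which only the order matters. A linear rule $\theta$ puts object $i$ above object $j$ when $\theta^TX_i>\theta^TX_j$. Han (1987) proposed to choose $\theta$ by minimizing

$$\Gamma_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j,\ \theta^TX_i\le\theta^TX_j).\tag{1}$$

A minimizer is called a *maximum rank correlation* (MRC) estimator. Its asymptotic theory is well developed (Sherman 1993; Fan et al. 2020).

Computation is less well understood. One value of (1) can be found in $O(n\log n)$ operations (Abrevaya 1999). But $\Gamma_n$ is a step function on an arrangement of about $n^2/2$ hyperplanes. The standard exact method visits all its cells, whose number is of order $n^{2(d-1)}$ for fixed $d$; see Johnson and Preparata (1978) and, for binary responses, Zhou and Skiena (2023). The latter authors also prove NP-hardness. Shin and Todorov (2021) use mixed integer programming, without a polynomial bound on the running time. The closely related problem of satisfying as many linear inequalities as possible needs time $n^{\Omega(d)}$ under the exponential time hypothesis (Giannopoulos et al. 2009).

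Niemiro and Rejchel (2009) regarded computation as the main barrier to using the MRC estimator and doubted that efficient algorithms exist. They therefore studied a convex substitute for (1). Other tractable estimators (Kakade et al. 2011; Khan et al. 2023) also change the criterion, and they rely on a monotone index model. We keep the criterion and ask when its exact minimum can be found.

### 1.2 Perturbed features

We work in the smoothed model of Spielman and Teng (2004). The responses and points $x_1,\dots,x_n\in\mathbb R^d$, $d\ge2$, are fixed arbitrarily, and we observe

$$X_i=x_i+\sigma G_i,\qquad |x_i|\le1,\qquad 6/n\le\sigma\le1,\tag{2}$$

where the $G_i$ are independent standard Gaussian vectors. No regression model is assumed. The expected criterion may have many minimizers, degenerate minimizers, or be constant. An algorithm knows $\sigma$ but not the $x_i$. It reads as many binary digits of the $X_i$ as it needs, and time means bit operations on a random access machine.

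For distinct responses, the complexity is governed by the ratio

$$\frac{d\,\log(\sigma^{-1}\log n)}{\log n}.$$

If it tends to zero, the exact estimator can be found in time $n^{1+o(1)}$ with probability tending to one. If it is bounded, polynomial time suffices (Corollary 1). If it tends to infinity and $d\le\sqrt n$, polynomial time is impossible under the randomized exponential time hypothesis (Theorem 3). The algorithm also applies to Spearman's criterion, and to tied responses under an overlap condition.

The main difficulty is to show that nearly optimal rules lie close together, although the $n^2/2$ comparisons are dependent and nothing is known about the shape of their mean. This is done in Theorem 2, an anti-concentration inequality for the difference of two maxima of a U-process.

Several ideas come from earlier work. Pruning a search by square-root fluctuation bounds is used by Grill et al. (2018) for Brownian motion. Beier and Vöcking (2006) derive smoothed running times from the gap between the best solution and its competitors. Small Ornstein–Uhlenbeck perturbations are a standard way to study near-maxima (Chatterjee 2014). Differences of maxima of Gaussian vectors are treated by Belloni et al. (2024).

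Our results concern complexity, and we do not claim that the algorithm is practical. It needs noise in all coordinates, and it gives no certificate of optimality.

## 2 Exactness and running time

It is convenient to treat a weighted criterion and then specialize. Number the objects so that $Y_1\le\dots\le Y_n$, write $X_{ij}=X_i-X_j$, and let

$$K(\theta)=\sum_{i>j}c_{ij}\,\mathbb I(\theta^TX_{ij}>0),\tag{3}$$

with nonrandom weights $c_{ij}=c_{ji}\in\{0,\frac1n,\dots,1\}$. We assume that, for a known $\kappa\in(0,1]$,

$$\sum_{i>j}c_{ij}^2\,\mathbb I\big(|\theta^T(x_i-x_j)|\le\sigma\big)\ge\kappa n^2\quad\text{for every unit vector }\theta.\tag{4}$$

Let $T\ge n$ be such that any single weight, and any sum $\sum_{i>j}c_{ij}\mathbb I(u_i-u_j>t)$, can be computed in $O(T\log n)$ arithmetic operations. One can always take $T=n^2$. For $c_{ij}=\mathbb I(Y_i>Y_j)$ and for $c_{ij}=(i-j)/n$ one can take $T=n$, by sorting the $u_i$ and keeping partial sums in a binary tree.

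**Theorem 1** *There are absolute constants $c,C,n_0>0$ and a deterministic algorithm such that, if $n\ge n_0$ and (2) and (4) hold, then*

*(a) with probability at least $1-\exp(-c\log^2n)$ the algorithm returns a maximizer of $K$ over $\mathbb R^d$;*

*(b) for every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$ it stops within time*
$$T\left(\frac{d\log n}{\sigma\kappa\varepsilon}\right)^{Cd}.$$

Suppose that the responses are distinct. Then maximizing (3) with $c_{ij}=1$ is the same as minimizing (1). The weights $c_{ij}=(i-j)/n$ give Spearman's correlation, used by Cavanagh and Sherman (1998).

In both cases (4) is automatic. Some interval of length $\sigma$ contains $m\ge\sigma n/3\ge2$ of the numbers $\theta^Tx_i$. The pairs in it contribute at least $m^2(m^2-1)/(12n^2)\ge m^4/(16n^2)$, so $\kappa=(\sigma/6)^4$ works. We obtain the following result, in whose last part we take $\varepsilon=1/\log n$.

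**Corollary 1** *Assume (2) and let the responses be distinct. For the MRC estimator, and for the maximizer of Spearman's correlation, Theorem 1 holds with the time bound $n\,(d\log n/(\sigma\varepsilon))^{Cd}$. With probability tending to one, the time is $n^{O(1)}$ if $d\log(\sigma^{-1}\log n)=O(\log n)$, and $n^{1+o(1)}$ if $d\log(\sigma^{-1}\log n)=o(\log n)$.*

### 2.1 Local behaviour of the criterion

Put
$$\ell=\lceil d\log n\rceil,\qquad q=2\ell^2,\qquad\lambda=\ell^3/(\sigma\kappa).$$
The letters $c,C$ denote positive absolute constants, which may change from line to line, and $n\ge n_0$ throughout. We write $a\lesssim b$ if $a\le\lambda^Cb$.

An event is *overwhelming* if it fails with probability at most $e^{-c\ell^2}$. An intersection of $n^{Cd}$ such events is again overwhelming. By Markov's inequality, $\|\xi\|_q\lesssim a$ implies that $|\xi|\lesssim a$ with overwhelming probability.

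We shall use at most $4n$ independent standard Gaussian vectors. Let $\mathcal G$ be the event that all of them have length at most $\ell^2$. Its complement has probability at most $e^{-\ell^4/4}$. It therefore contributes at most 1 to any norm of order at most $4q$ of a variable bounded by $n^C$. On $\mathcal G$,

$$|(\theta-\theta')^TX_{ij}|\le\ell^3|\theta-\theta'|_\infty.\tag{5}$$

Since $K$ is invariant under positive scaling, it is enough to maximize it on each of the $2d$ faces of $[-1,1]^d$. We write the argument for $F=\{\theta\in[-1,1]^d:\theta_1=1\}$.

First we pass to finite precision. Let $\eta=2^{-\ell^2}$, round each coordinate of $X_i$ to accuracy $\eta/(8d)$, and call the result $\tilde X_i$. The algorithm will maximize
$$\tilde K(\theta)=\sum_{i>j}c_{ij}\,\mathbb I(\theta^T\tilde X_{ij}>\eta/2).$$

**Lemma 1** *We have $\tilde K\le K$ on $F$, and $\max_F\tilde K=\max_FK$ with overwhelming probability.*

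*Proof* Let $K^\eta(\theta)=\sum_{i>j}c_{ij}\mathbb I(\theta^TX_{ij}>\eta)$. Then $K^\eta\le\tilde K\le K$ on $F$. Add $i\eta$ to the first coordinate of $X_i$, for every $i$. The shifted $K^\eta$ is at least the original $K$, and the law of the data moves by at most $\eta n^{3/2}/\sigma$ in total variation. Hence $\mathbb E(\max_FK-\max_FK^\eta)\le\eta n^5$. The difference is a nonnegative multiple of $1/n$, so it is nonzero with probability at most $\eta n^6$. □

If $\lambda>n$, we maximize $\tilde K$ by enumerating all sign patterns of its terms, which takes time $\lambda^{Cd}$. So from now on we assume $\lambda\le n$.

Let $\nu(\theta,t)$ be the number of pairs with $|\theta^TX_{ij}|\le t$. Let $\mu(\theta,t)$ be the largest number of these pairs containing one object.

**Lemma 2** *For fixed $\theta\in F$ and $t>0$,*
$$\|\nu(\theta,t)\|_{4q}\lesssim n^2t+1,\qquad\|\mu(\theta,t)\|_{4q}\lesssim nt+1.$$
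*The same holds for $2n$ independent points of the form (2).*

*Proof* Each $\theta^TX_i$ falls within $t$ of a given number with probability at most $t/\sigma$. Put $m=4q$ and expand $\nu^m$ as a sum over sequences of $m$ pairs. Each successive pair either consists of objects already used, which leaves at most $2m^2$ choices, or contains a new object, which gives a factor $t/\sigma$. Thus $\mathbb E\nu^m\le(n^2t/\sigma+2m^2)^m$. In the same way $\mathbb E\mu^m\le n(nt/\sigma+m)^m$. □

For a statistic $S$, let $\hat S=\mathbb ES+\sum_i(\mathbb E(S|X_i)-\mathbb ES)$ be its Hájek projection. The next lemma is a standard symmetrization bound (see de la Peña and Giné 1999).

**Lemma 3** *If $S=\sum_{i>j}a_{ij}(X_i,X_j)$ with bounded kernels, then*
$$\|S-\hat S\|_q\le4q\,\Big\|\Big(\sum_{i>j}a_{ij}^2\Big)^{1/2}\Big\|_q.$$

*Proof* Take independent copies $\bar X_i$. Then $S-\hat S$ is the conditional expectation, given the $X_i$, of
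$$\sum_{i>j}\big[a_{ij}(X_i,X_j)-a_{ij}(\bar X_i,X_j)-a_{ij}(X_i,\bar X_j)+a_{ij}(\bar X_i,\bar X_j)\big].$$
Exchanging $X_i$ and $\bar X_i$ changes the sign of every bracket involving $i$. Hence $\|S-\hat S\|_q\le4\|\sum\epsilon_i\epsilon_ja_{ij}\|_q$, where the $\epsilon_i$ are independent signs. By Bonami's inequality, the $L^q$ norm of a quadratic form in signs is at most $q-1$ times its $L^2$ norm. Apply this given the data. □

Let $h_*$ be the power of two in $[n^{-2},2n^{-2})$, and let $\mathcal L=F\cap h_*\mathbb Z^d$. This lattice has at most $n^{3d}$ points.

**Lemma 4** *With overwhelming probability $\mathcal G$ holds, and so do the following statements.*

*(i) For all $\theta^\circ\in\mathcal L$ we have $\nu(\theta^\circ,4\ell^3h_*)\lesssim1$. If $\theta\in F$ and $|\theta-\theta^\circ|_\infty\le h_*$, then $\tilde K(\theta)$, $K(\theta)$ and $K(\theta^\circ)$ differ by $\lesssim1$.*

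*(ii) For every dyadic cube $Q\subset F$ of side $h\in[h_*,1/\lambda]$, there is a polynomial $P$ of degree at most $\ell$ with $\sup_Q|\tilde K-P|\lesssim n\sqrt h$.*

*Proof* Part (i) follows from Lemma 2 and (5), because the three sums have the same terms except at pairs with $|\theta^{\circ T}X_{ij}|\le2\ell^3h_*$.

For (ii), let $\Phi$ be the standard normal distribution function. The projection of $K$ is
$$\hat K(\theta)=\sum_{i>j}c_{ij}\left[\Phi\Big(\frac{\theta^T(X_i-x_j)}{\sigma|\theta|}\Big)+\Phi\Big(\frac{\theta^T(x_i-X_j)}{\sigma|\theta|}\Big)-\Phi\Big(\frac{\theta^T(x_i-x_j)}{\sqrt2\,\sigma|\theta|}\Big)\right].$$
Take $\theta\in F$ and $|v|_\infty\le1/\lambda$. Reading $|\theta|$ as $(\theta^T\theta)^{1/2}$, the function $z\mapsto\hat K(\theta+zv)$ is analytic on the complex disc $|z|\le10$. On $\mathcal G$, each argument of $\Phi$ stays within $C\sqrt d\,\ell^2/(\sigma\lambda)\le1$ of its real value at $z=0$. Since $|\Phi|\le2$ within distance 1 of the real axis, the function is bounded by $3n^2$.

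Cauchy's estimates now give two facts. The function $\hat K$ has Lipschitz constant $\lesssim n^2$ on $F$. On $Q$, it differs by at most 1 from its Taylor polynomial of degree $\ell$ at a vertex.

Let $R=K-\hat K$. If $\theta,\theta'\in\mathcal L\cap Q$, then on $\mathcal G$ at most $\nu(\theta,\ell^3h)$ terms of $K(\theta)-K(\theta')$ are nonzero. Lemmas 2 and 3 give $|R(\theta)-R(\theta')|\lesssim n\sqrt h$ with overwhelming probability, simultaneously for all such pairs and cubes. Let $P$ be the Taylor polynomial plus the value of $R$ at the vertex. The claim follows from (i) and the Lipschitz bound. □

### 2.2 Separation of maxima

**Theorem 2** *Assume (2) and (4). Let $A_1,A_2\subset\mathcal L$ be nonempty nonrandom sets with $|\theta-\theta'|_\infty\ge r>0$ for all $\theta\in A_1$ and $\theta'\in A_2$. Put $M_a=\max_{A_a}K$. Then, for every $g\ge0$,*
$$\mathbb P(|M_1-M_2|\le g)\lesssim\frac{g+nr+1}{n\sqrt r}.$$

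We shall move one observation slightly, without changing its law. Near a tie between $M_1$ and $M_2$, this raises the smoothed maximum of the two on average. Its expectation cannot change, so the gain must be paid for by a drift, and the drift turns out to be small.

*Proof* Put $\delta=r/d$, and let $C_1$ be a large absolute constant. The claim is trivial unless

$$\delta\le\lambda^{-C_1},\qquad n^2\delta\ge\lambda^{C_1}.\tag{6}$$

We assume (6), and we increase $g$ if necessary so that $g\ge nδ+1$. The implied constants in Steps 1–3 do not depend on $C_1$.

Let $G_i'=G_i\cos\delta+G_i''\sin\delta$, with new independent standard Gaussian vectors $G_i''$. Let $K^i$ be the criterion with $G_i$ replaced by $G_i'$. As a process, it has the same law as $K$. With $X=(X_1,\dots,X_n)$, define
$$\Delta_i=K^i-K,\qquad D_i=\mathbb E(\Delta_i|X),\qquad D=\sum_iD_i,\qquad s(\theta)^2=\sum_i\mathbb ED_i(\theta)^2.$$

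*Step 1: $s(\theta)^2\ge c\kappa n^2\delta$ for every $\theta\in F$.*

Put $U_i=\theta^TX_i/(\sigma|\theta|)$ and $\gamma_i=\theta^TG_i/|\theta|$. Let $U_i'$ be the value of $U_i$ after the replacement. Given $X$, the increment $U_i'-U_i$ is normal with mean $-(1-\cos\delta)\gamma_i$ and variance $\sin^2\delta$. Almost surely,
$$D_i(\theta)=\sum_{j\ne i}\pm c_{ij}b_{ij},\qquad b_{ij}=\mathbb P(U_i'>U_j|X)-\mathbb I(U_i>U_j).$$
Since $U_j$ is normal with variance one,

$$|\mathbb E(b_{ij}|X_i)|\le\delta(1+|\gamma_i|).\tag{7}$$

Suppose that $|\theta^T(x_i-x_j)|\le\sigma|\theta|$ and $|\gamma_i|\le1$. Given $X_i$, the event $|U_i-U_j|<\delta$ has probability at least $c\delta$, and $|b_{ij}|\ge c$ on it. By (7), $\operatorname{Var}(b_{ij}|X_i)\ge c\delta$. The terms of $D_i$ are independent given $X_i$, so summing these variances and using (4) proves the claim.

*Step 2: for fixed $\theta$, $|D(\theta)|\lesssim s(\theta)$ with overwhelming probability.*

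We have $D(\theta)=\sum_{i>j}c_{ij}(b_{ij}-b_{ji})$. On $\mathcal G$, a term with $|\theta^TX_{ij}|>\ell^3\delta$ is at most $1/n$ in absolute value. Lemmas 2 and 3 and Step 1 give
$$\|D(\theta)-\hat D(\theta)\|_q\lesssim n\sqrt\delta\lesssim s(\theta).$$

The variable $D_j$ has mean zero given all points other than $X_j$. Hence $\hat D(\theta)=\sum_i\xi_i$, where the $\xi_i=\mathbb E(D_i(\theta)|X_i)$ are independent and centred. They satisfy $\sum\mathbb E\xi_i^2\le s(\theta)^2$ and, by (7), $|\xi_i|\le n\delta(1+|\gamma_i|)$. Rosenthal's inequality (Johnson et al. 1985) yields
$$\Big\|\sum\xi_i\Big\|_q\le Cq\Big[\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+\Big(\sum\mathbb E|\xi_i|^q\Big)^{1/q}\Big]\lesssim s(\theta)+n\delta\lesssim s(\theta).$$

*Step 3: fix $\theta\in A_1$ and $\theta'\in A_2$, and put $\rho_i=\Delta_i(\theta)-\Delta_i(\theta')$ and $V=\sum_i\rho_i^2$. With overwhelming probability,*

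$$V\ge s(\theta)^2+s(\theta')^2,\qquad\max_i|\rho_i|\lesssim n\delta+1.\tag{8}$$

Let $\varphi$ be the angle between $\theta$ and $\theta'$. Both vectors have first coordinate 1, so Lagrange's identity gives $|\sin\varphi|\ge r/d=\delta$. Therefore $|\cos\varphi|\le\cos\delta$.

Condition on all points except $X_i$. Then $K(\theta)$ and $K(\theta')$ are functions of $\theta^TG_i/|\theta|$ and $\theta'^TG_i/|\theta'|$. Let $\alpha_k$ and $\beta_k$ be their coefficients in the orthonormal Hermite basis. The component of order $k$ of their difference has squared norm
$$\alpha_k^2+\beta_k^2-2\alpha_k\beta_k\cos^k\varphi\ \ge\ (1-\cos^k\delta)(\alpha_k^2+\beta_k^2).$$
Averaging over $G_i'$ given $G_i$ multiplies components of order $k$ by $\cos^k\delta$. The conditional mean of $\rho_i^2$ is therefore at least $2\sum_k(1-\cos^k\delta)^2(\alpha_k^2+\beta_k^2)$. This is twice the conditional mean of $D_i(\theta)^2+D_i(\theta')^2$. Hence

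$$\mathbb EV\ge2s(\theta)^2+2s(\theta')^2\gtrsim n^2\delta.\tag{9}$$

It remains to show that $V$ is concentrated. With $Z_i=(G_i,G_i'')$, write $\rho_i=\sum_{j\ne i}a_{ij}(Z_i,Z_j)$, where $|a_{ij}|\le2$. Take independent copies $\bar Z_i$. Let $V^{(k)}$ and $\bar\rho_k$ be the values of $V$ and $\rho_k$ when $Z_k$ alone is replaced by $\bar Z_k$, and put $\bar V=\sum_k\bar\rho_k^2$. By Boucheron et al. (2005, Theorem 2),

$$\|V-\mathbb EV\|_q\le C\sqrt q\,\Big\|\Big(\sum_k(V-V^{(k)})^2\Big)^{1/2}\Big\|_q.\tag{10}$$

Consider the $2n$ feature vectors given by the originals and the copies. Call two of them *close* if their inner products with $\theta$, or with $\theta'$, differ by at most $\ell^3\delta$. Let $\nu$ be the number of close pairs, and $\mu$ the largest number of them containing one point. By Lemma 2 and (6), $\|\nu\|_{4q}\lesssim n^2\delta$ and $\|\mu\|_{4q}\lesssim n\delta+1$.

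On $\mathcal G$, the kernel $a_{ij}$ vanishes unless its two points are close. Thus $|\rho_k|,|\bar\rho_k|\le2\mu$, which gives the second part of (8).

Replacing $Z_k$ changes $\rho_i$, $i\ne k$, by at most 4. It does so only for $i$ in the set $J_k$ of objects close to one of the two versions of object $k$. Therefore
$$|V-V^{(k)}|\le\rho_k^2+\bar\rho_k^2+\sum_{i\in J_k}(8|\rho_i|+16).$$
We have $|J_k|\le2\mu$ and $\sum_k|J_k|\le2\nu$, and each $i$ belongs to at most $\mu$ sets $J_k$. By the Cauchy–Schwarz inequality, on $\mathcal G$,

$$\sum_k(V-V^{(k)})^2\le C\mu^2(V+\bar V+\nu).\tag{11}$$

To bound $\bar V$, take independent fair bits $\epsilon_i$, and let $Z^\epsilon$ use $\bar Z_i$ exactly when $\epsilon_i=1$. Then
$$\bar\rho_i=4\,\mathbb E_\epsilon[\epsilon_i\rho_i(Z^\epsilon)]-\rho_i(\bar Z).$$
Both $Z^\epsilon$ and $\bar Z$ have the law of $Z$, so Minkowski's inequality gives $\|\bar V\|_q\le25\|V\|_q$.

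Let $y=\|V-\mathbb EV\|_q$. From (9)–(11) and Hölder's inequality,
$$y\lesssim(n\delta+1)\sqrt{\mathbb EV+y}.$$
By (6) and (9), $(n\delta+1)^2\le4\lambda^{-C_1}n^2\delta\lesssim\lambda^{-C_1}\mathbb EV$. For $C_1$ large enough this forces $y\le\mathbb EV/6$. Hence $\mathbb P(V<\mathbb EV/2)\le3^{-q}$, which completes the proof of (8).

*Step 4: conclusion.*

The values $s(\theta)$ lie between $n^{-C}$ and $n^2$. Split each $A_a$ into $O(\log n)$ nonrandom classes on which $s(\theta)$ varies by at most a factor of two. Each maximum is attained in some class, so by a union bound we may assume that $A_1$ and $A_2$ are single classes. Let $s$ be the largest value of $s(\theta)$ on $A_1\cup A_2$.

By Steps 2 and 3, there is an overwhelming event $\Omega$ with two properties. On it, $|D|\lesssim s$ throughout $A_1\cup A_2$. Also, $\sum_i\min(\rho_i^2,g^2)\gtrsim s^2$ for every pair in $A_1\times A_2$.

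Define
$$f(u,v)=\tfrac12\Big(u+v+\sqrt{(u-v)^2+g^2}\Big).$$
This function is convex and increasing in both arguments. Its gradient at $(M_1,M_2)$ is $(\pi,1-\pi)$ for some $\pi\in[0,1]$. Let $\theta^1$ and $\theta^2$ attain $M_1$ and $M_2$, with ties broken by a fixed rule, and evaluate $\rho_i$ at this pair. The maxima for $K^i$ satisfy $M_a^i\ge M_a+\Delta_i(\theta^a)$. The second derivative of $\sqrt{t^2+g^2}$ is at least $1/(12g)$ for $|t|\le2g$. Consequently
$$f(M_1^i,M_2^i)-f(M_1,M_2)\ge\pi\Delta_i(\theta^1)+(1-\pi)\Delta_i(\theta^2)+\mathbb I(|M_1-M_2|\le g)\frac{\min(\rho_i^2,g^2)}{48g}.$$

The left side has mean zero, and $\pi,\theta^1,\theta^2$ are functions of $X$. Sum over $i$ and take expectations, using $|D|\le n^2$ outside $\Omega$. We get
$$\frac{s^2}{g}\,\mathbb P(|M_1-M_2|\le g,\ \Omega)\lesssim s.$$
Since $s\gtrsim n\sqrt\delta\gtrsim n\sqrt r$ and $\mathbb P(\Omega^c)\le1/n$, the theorem follows. □

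### 2.3 The algorithm

Let $\tau(h)=\lambda^an\sqrt h$, rounded up, where $a$ is a sufficiently large absolute constant. If some coordinate of the rounded data exceeds $2\ell^2$ in absolute value, stop; this does not happen on $\mathcal G$. Otherwise cut $F$ into cubes whose side is the largest power of two not exceeding $1/\lambda$. Given a list of cubes of side $h$, proceed as follows.

1. In each listed cube $Q$, evaluate $\tilde K$ on the grid of spacing $h/(2d\ell^2)$. By linear programming, find a polynomial $P_Q$ of degree at most $\ell$ which minimizes the largest error on this grid.
2. Find $\theta_Q\in Q$ with $P_Q(\theta_Q)\ge\max_QP_Q-1$.
3. Keep the cubes with $\tilde K(\theta_Q)\ge\max_{Q'}\tilde K(\theta_{Q'})-\tau(h)$, where $Q'$ runs over the list.
4. If $h>h_*$, split the kept cubes into cubes of side $h/2$ and repeat. If $h=h_*$, maximize $\tilde K$ exactly on each kept cube.

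The output is the point with the largest value of $\tilde K$ found on the $2d$ faces.

*Proof (of Theorem 1)* We work on the overwhelming event of Lemmas 1 and 4, for all faces.

*Correctness.* By Markov's inequality for polynomials, a polynomial $P$ of degree at most $\ell$ satisfies $|\partial_kP|\le2\ell^2h^{-1}\sup_Q|P|$ on $Q$. So $\sup_Q|P|$ is at most twice the maximum of $|P|$ on the grid.

Suppose that some polynomial of this degree is within $e$ of $\tilde K$ on $Q$. It is then within $2e$ of $P_Q$ on the grid, and within $4e$ on $Q$. Hence $\sup_Q|\tilde K-P_Q|\le5e$. By Lemma 4(ii) and the choice of $a$,

$$\tilde K(\theta_Q)\ge\max_Q\tilde K-\tau(h).\tag{12}$$

A cube containing a maximizer of $\tilde K$ on $F$ is therefore never discarded. Together with Lemma 1, this proves (a).

*Cost of one cube.* Step 1 needs $\ell^{Cd}$ evaluations of $\tilde K$ and a linear program of size $\ell^{Cd}$.

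For Step 2 we use a theorem of Renegar (1992). Solvability of $m$ polynomial inequalities of degree at most $\ell$ in $d$ variables can be decided in time $(m\ell)^{Cd}$ times a polynomial in the bit length. We bisect first the value and then the coordinates. Since $|P_Q|\le4n^2$ on $Q$, the derivative bound above shows that $O(\ell^2)$ bisections suffice.

In the last round, choose a vertex $\theta^\circ$ of $Q$ and list, by sorting, the pairs with $|\theta^{\circ T}\tilde X_{ij}|\le3\ell^3h_*$. By Lemma 4(i) there are $\lesssim1$ of them, and by (5) all other terms of $\tilde K$ are constant on $Q$. The listed terms have at most $\lambda^{Cd}$ sign patterns. We enumerate them by adding one inequality at a time and testing feasibility by linear programming. Altogether, a cube costs at most $T\lambda^{Cd}$.

*Number of cubes.* On any input the time is at most $T(n\lambda)^{Cd}$, which proves (b) when $\varepsilon<1/n$. Let $\varepsilon\ge1/n$, and put $L=(\lambda^{C_2}/\varepsilon)^2$, where $C_2$ is a large absolute constant. A round with $h>L^{-2}$ has at most $(2L^2)^d$ cubes. Consider a round with $h\le L^{-2}$.

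Let $\hat\theta$ maximize $K$ on $\mathcal L$. By (12), every kept cube satisfies $\tilde K(\theta_Q)\ge\max_F\tilde K-2\tau(h)$. By Lemmas 1 and 4(i), it contains a lattice point $\theta$ with

$$K(\theta)\ge K(\hat\theta)-3\tau(h).\tag{13}$$

Suppose that some such point has $|\theta-\hat\theta|_\infty\ge Lh$. Then $2u\le|\theta_k-\hat\theta_k|<4u$ for some coordinate $k$ and some power of two $u\in(Lh/4,1]$. Classify lattice points by the residue of $\lfloor\theta_k/u\rfloor$ modulo 8. The residues of $\hat\theta$ and $\theta$ are at cyclic distance at least two. Their classes $A_1$ and $A_2$ are thus at distance at least $Lh/4$, and (13) gives $|M_1-M_2|\le3\tau(h)$.

There are $O(d\log n)$ possible pairs of classes, and all of them are nonrandom. By Theorem 2 with $r=Lh/4$, this event has probability
$$\lesssim\frac{n\sqrt h+nLh+1}{n\sqrt{Lh}}\le\frac3{\sqrt L},$$
where we used $n^{-2}\le h\le L^{-2}$. For $C_2$ large, the sum over all faces and rounds is at most $\varepsilon/2$.

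Outside this event, each such round keeps at most $(2L+2)^d$ cubes on each face. The first round has at most $(4\lambda)^d$ cubes, splitting multiplies the number by at most $2^d$, and there are $O(\log n)$ rounds. This proves (b). □

## 3 Hardness above the critical dimension

The *randomized exponential time hypothesis* says that no randomized algorithm decides 3-SAT with $m$ variables in time $2^{o(m)}$. By Impagliazzo et al. (2001), it excludes time $2^{o(M)}$ for 3-colourability of graphs with $M$ vertices.

**Theorem 3** *Let $d=d(n)\le\sqrt n$ and $\sigma=\sigma(n)\in[6/n,1]$ be computable in time polynomial in $n$, and suppose that*
$$\frac{d\,\log(\sigma^{-1}\log n)}{\log n}\to\infty.$$
*Under the randomized exponential time hypothesis, no polynomial-time algorithm finds a minimizer of (1) with probability at least $1/2$ for all large $n$ and all instances of (2) with distinct responses.*

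Taking $\sigma=1$ and $d=\lfloor\log n\rfloor$ rules out a running time of $n^{O(1)}(2/\sigma)^{O(d)}$. So the base of the power in Corollary 1 cannot be made to depend on $\sigma$ alone.

We first encode colourings. Let $k=\min(d-2,\lfloor\log n\rfloor)$. Let $N=3^p$ be the largest power of three not exceeding $\sigma^{-1/16}$ if $\sigma\le(\log n)^{-4}$, and not exceeding $(\log n)^{1/5}$ otherwise. In both cases $p\ge c\log(\sigma^{-1}\log n)$ for large $n$. The assumptions force $d\to\infty$, and so

$$kp/\log n\to\infty.\tag{14}$$

Given a graph with at most $kp$ vertices, pad it and split it into $k$ blocks of size $p$. Code the colouring of block $a$ by $t_a\in\{0,\dots,N-1\}$. As in Giannopoulos et al. (2009), code a pair of blocks by $t_a+Nt_b$. A proper colouring is then a solution of $m\le k^2$ conditions
$$L_r(t)\in S_r,\qquad r=1,\dots,m.$$
Here $L_r$ runs over the forms $t_a$ and $t_a+Nt_b$ with $a<b$, and $S_r\subset\{0,\dots,N^2-1\}$ is the set of admissible codes. We may assume that no $S_r$ is empty.

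Put $\omega=1/(12N)$. Call $t\in\mathbb R^k$ an *approximate solution* if each $L_r(t)$ is within $3\omega$ of $S_r$. Since $3\omega(N+2)<1$, rounding an approximate solution gives an exact one.

Let $\chi(u)=2\Phi(u/\sqrt2)-1$. For unit $\theta$,

$$\mathbb P(\theta^TX_{ij}>0)=\tfrac12+\tfrac12\chi\big(\theta^T(x_i-x_j)/\sigma\big).\tag{15}$$

In this section the coordinates of $\theta$ are numbered from 0.

**Lemma 5** *For large $n$ there are vectors $z_1,\dots,z_J$ in the unit ball and weights $w_j>0$, with $J\le n^{1/5}$ and $W=\sum w_j\le n^{1/5}$, such that*
$$H(\theta)=\sum_jw_j\chi(\theta^Tz_j/\sigma)$$
*has the following property. If the graph is 3-colourable, then every unit $\theta$ with $H(\theta)\ge\max_{|\theta'|=1}H(\theta')-1$ gives an approximate solution $t=B(\theta_1,\dots,\theta_k)/\theta_0$. The number $B$, the vectors $z_j$ and the ratios $w_j/W$ are computable in time polynomial in $n$.*

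*Proof* Since $\chi$ is odd, weights of either sign may be used.

*Case $\sigma\le(\log n)^{-4}$.* Put $B=1$ and $\zeta=2\sqrt2N^2\sigma$. Writing $L_r(\theta)$ for $L_r(\theta_1,\dots,\theta_k)$, define
$$H_r(\theta)=\sum_{v\in S_r}\left[\Phi\Big(\frac{L_r(\theta)-(v-\omega)\theta_0}{\zeta}\Big)-\Phi\Big(\frac{L_r(\theta)-(v+\omega)\theta_0}{\zeta}\Big)\right],\qquad H=8\sum_rH_r.$$
The linear forms in the numerators have norm at most $2N^2$. So $H$ has the required form, with $J,W\le8k^2N^2\le n^{1/5}$.

If $\theta_0\le0$, then $H_r\le0$. If $\theta_0>0$, then $H_r$ is the probability that a normal variable with mean $L_r(t)$ and standard deviation $\zeta/\theta_0$ falls in $S_r+[-\omega,\omega]$.

Suppose that this mean is farther than $3\omega$ from $S_r$. Moving each interval by $2\omega$ towards the mean does not decrease its probability. The new intervals overlap neither each other nor the old ones. Hence $H_r\le1/2$, and so $H\le8m-4$ unless $t$ is an approximate solution.

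For an exact solution $t$, take $\theta$ proportional to $(1,t,0,\dots,0)$. Then $\theta_0\ge1/(N\sqrt k)$, and Chebyshev's inequality gives
$$\sum_r(1-H_r)\le k^2\Big(\frac\zeta{\omega\theta_0}\Big)^2\le CN^8k^3\sigma^2\le\frac14.$$
Thus $\max H\ge8m-2$, which proves the claim.

*Case $\sigma>(\log n)^{-4}$.* The noise may now be much wider than the intervals used above, so we build a polynomial instead. Call a number *moderate* if it is at most $\exp(CN^2\log N)$, and note that $k\le(3N)^5$. Put $B=Nk$ and
$$\Pi(\theta)=\sum_r\prod_{v\in S_r}\big(BL_r(\theta)-v\theta_0\big)^2.$$
This is an even polynomial of degree at most $2N^2$. The sum $\Lambda\ge1$ of the absolute values of its coefficients is moderate, and $0\le\Pi\le\Lambda$ on the unit sphere. Consider the odd polynomial
$$P(\theta)=(\theta_0-\theta_0^3)\,(\Lambda-\Pi(\theta)).$$

On the sphere, $P\le2\Lambda/(3\sqrt3)$. An exact solution $t$ gives equality: take $\theta_0=1/\sqrt3$ and $\theta_a=t_a\theta_0/B$, and use $\theta_{k+1}$ to make the length one.

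If $\theta_0<1/4$, then $P\le\Lambda/4$. If $\theta_0\ge1/4$ and $t$ is not an approximate solution, then $\Pi\ge(3\omega/4)^{2N^2}$. In both cases $P$ misses its maximum by at least $\beta=(3\omega/4)^{2N^2}/10$, and $1/\beta$ is moderate. It is therefore enough to find $H$ within 1 of $4P/\beta$ on the sphere.

Consider a monomial $\theta_{a_1}\cdots\theta_{a_j}$ of odd degree $j\le2N^2+3$. For $h>0$,
$$\sum_{I\subset\{1,\dots,j\}}(-1)^{j-|I|}\chi\Big(h\sum_{i\in I}\theta_{a_i}\Big)=h^j\theta_{a_1}\cdots\theta_{a_j}\int_{[0,1]^j}\chi^{(j)}\Big(h\sum_iu_i\theta_{a_i}\Big)du.$$
Since $\chi'(u)=e^{-u^2/4}/\sqrt\pi$, we have $|\chi^{(j)}(0)|\ge2^{-j}$ and $\sup|\chi^{(j+1)}|\le j!$. The left side divided by $h^j\chi^{(j)}(0)$ thus approximates the monomial with error at most $2^j\,j\cdot j!\,h$.

Apply this to every monomial of $4P/\beta$. For a suitable moderate $1/h$, the total error is at most 1 and the vectors $z=\sigma h\sum_{i\in I}e_{a_i}$ lie in the unit ball. The number of terms and their total weight are at most $\exp(CN^4\log N)=n^{o(1)}$, because $N\le(\log n)^{1/5}$. All weights are rational multiples of $\sqrt\pi$, so their ratios can be computed exactly. □

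*Proof (of Theorem 3)* Given a graph with $M$ vertices, let $n$ be the smallest sufficiently large power of two for which $kp\ge M$. By (14), $\log n=o(M)$.

Put $Y_i=i$, so that $K$ has weights $c_{ij}=1$. Choose the points as follows.

- The first $n/2$ points are zero.
- The next $n/4$ points contain each $z_j$ exactly $\lfloor nw_j/(4W)\rfloor$ times, padded with zeros.
- The last $n/4$ points repeat the preceding $n/4$ in reverse order.

By this reflection, the terms $\chi$ in (15) cancel over pairs within the upper half. They vanish within the lower half. Hence, uniformly on the unit sphere,
$$\mathbb EK(\theta)=\frac12\binom n2+\frac{n^2}{8W}H(\theta)+O(nJ).$$

The pairs can be split into $n-1$ perfect matchings. Within one matching the vectors $X_{ij}$ are independent, and homogeneous halfspaces have Vapnik–Chervonenkis dimension $d$. The usual symmetrization and entropy bound shows that each matching has expected uniform deviation at most $C\sqrt{nd}$. Therefore
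$$\mathbb E\sup_\theta|K(\theta)-\mathbb EK(\theta)|\le Cn^{3/2}\sqrt d\le Cn^{7/4}.$$

Both $n^{7/4}$ and $nJ$ are $o(n^2/W)$. So, with probability tending to one, every unit maximizer of $K$ is within 1 of maximizing $H$. If the graph is 3-colourable, Lemma 5 turns such a maximizer into a proper colouring, which can be checked.

A polynomial-time algorithm reads polynomially many digits of the data. These can be sampled in polynomial time with negligible error in total variation. We would therefore decide 3-colourability, with one-sided error, in time $n^{O(1)}M^{O(1)}=2^{o(M)}$. This contradicts the hypothesis. □
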